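# How Many Neuro-Symbolic Tasks Does It Take to Beat Chance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearnable neuro-symbolic (NeSy) tasks can become informative when they are learned as an ensemble. This paper asks how long that benefit can stay invisible. Given a pool of tasks over $L$ concepts, we study the smallest number of tasks whose joint concept accuracy exceeds the chance level $1/L$. If the whole pool reaches any fixed positive accuracy, then $O(L/\sqrt{\log L})$ of its tasks beat chance. This order is optimal, even for pools that reach accuracy $1/2$. When $L$ is a power of two, $1/2$ is an exact threshold: above it, and in particular for learnable pools, $L^{o(1)}$ tasks suffice. For other values of $L$, a learnable pool can need $\Omega(\sqrt L)$ tasks.

## 1. Introduction

A hybrid NeSy system maps raw inputs to concepts and passes them to a knowledge base, which computes the final label. Only this label is supervised. He and Li (2025) showed that, over a hypothesis space that clusters the inputs correctly, a task is learnable exactly when its *derived constraint satisfaction problem* (DCSP) has one solution. They also observed that unlearnable tasks can form a learnable ensemble, and suggested that collecting many tasks might produce a scaling law.

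A scaling law would let us predict the value of a large pool from small ensembles. However, a task can be useless on its own. Consider addition modulo 2 on the ten digits. Its solutions may permute the even digits, permute the odd digits, and exchange the two classes. A random solution therefore labels each digit uniformly at random.

This leads to our question: *if a pool of tasks is useful as a whole, how many of its tasks must be combined before concept accuracy rises above chance at all?* We call this number the **onset** of the pool. The tasks may be chosen optimally, and each comes with unlimited data.

**Theorem 1.1 (Informal).** *Consider pools over $L$ concepts whose full ensemble has concept accuracy at least a fixed $\alpha>0$.*

- *For every $L$, the onset is $O(L/\sqrt{\log L})$.*
- *If $L$ is a power of two and $\alpha\le 1/2$, the worst-case onset is $\Theta(L/\sqrt{\log L})$.*
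- *If $L$ is a power of two and $\alpha>1/2$, the onset is at most $L^{o(1)}$.*

Theorems 4.3, 4.4 and 4.7 give the formal statements. In the extremal pools, with tasks added in random order, the entire rise from $1/L$ to $1/2$ typically occurs during the last $O(\log L)$ tasks. Thus the accuracy of small ensembles cannot in general be extrapolated.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 presents the results and examples. Sections 5 and 6 give limitations and conclusions. Complete proofs are in Appendix A.

## 2. Related Works

Marconato et al. (2023) proposed multi-task learning as a remedy for reasoning shortcuts, and He and Li (2025) expressed it as an intersection of DCSP solution spaces. Takemura et al. (2026) study the complexity of detecting and repairing shortcuts. The description of shortcuts by symmetry groups appears there, in Zhapa-Camacho and Hoehndorf (2026), and in Xu (2026). We use this description and do not claim it. Gutheil et al. (2026) study how many tasks produce symbolic representations in a winner-take-all architecture. To our knowledge, the onset has not been studied.

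Mathematically, our question is a Helly-type problem for transitivity. A related invariant, for intersections of cosets, is the Helly dimension of Domokos (2007). The best earlier bound we know for the onset is $L-1$, which follows from Whiston's (2000) theorem on independent subsets of the symmetric group. Example 1 shows that linear order is unavoidable without an assumption on the final accuracy.

The function $L/\sqrt{\log L}$ is known as the maximal order of the number of generators of a transitive group (Kovács and Newman, 1988; Bryant et al., 1995; Lucchini et al., 2000; Tracey, 2018). That theorem does not itself bound the onset, as Example 1 also shows. We borrow from this literature a module bound and the idea of choosing a prime with large Sylow orbits. Our lower bound combines a group of the Kovács–Newman type with the coset coding idea of Ozarow and Wyner (1984).

## 3. Preliminaries

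Logarithms are to base 2, and $\lambda=\sqrt{\log L}$. Implied constants are absolute unless stated otherwise.

### 3.1. Problem Setup

Let $g:\mathcal X\to\mathcal Z$ be the true labeling function, with $|\mathcal Z|=L\ge2$. A task is given by its logical forward operator $\sigma:\mathcal Z^m\to\mathcal Y$. We assume that every concept sequence has positive probability, and we measure concept accuracy on balanced classes.

The restricted hypothesis space of He and Li consists of the maps $\pi\circ g$ with $\pi\in\mathrm{Sym}(\mathcal Z)$. With unlimited data, the DCSP solution space is therefore the group

$$G_\sigma=\{\pi:\ \sigma(\pi z_1,\dots,\pi z_m)=\sigma(z_1,\dots,z_m)\text{ for all }\boldsymbol z\in\mathcal Z^m\}.$$

Conversely, every subgroup $G$ is a solution space. Take $\mathcal Z=\{1,\dots,L\}$ and $m=L$, and let $\sigma$ be the indicator of $\{(\pi 1,\dots,\pi L):\pi\in G\}$. We may thus specify tasks by their groups.

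### 3.2. Ensembles and Onset

A *pool* is a finite family of tasks with groups $(G_i)_{i\in I}$. An *ensemble* $J\subseteq I$ has solution space $G_J=\bigcap_{j\in J}G_j$, with $G_\emptyset=\mathrm{Sym}(\mathcal Z)$. It is learnable when $G_J=1$. Its DCSP solution disagreement $d$ is the number of concepts moved by $G_J$.

Let $\mathcal E^*$ be the average error of He and Li, that is, the concept error of a uniformly chosen solution. By the orbit-counting lemma,

$$\mathrm{Acc}(J):=1-\mathcal E^*=\frac{\#\{\text{orbits of }G_J\text{ on }\mathcal Z\}}{L}.$$

We say that $J$ is *at chance* if $\mathrm{Acc}(J)=1/L$, or equivalently if $G_J$ is transitive.

**Definition 3.1.** The *onset* of a pool that is not at chance is

$$\tau=\min\{|J|:\ J\subseteq I,\ \mathrm{Acc}(J)>1/L\}.$$

## 4. Onset Analysis

### 4.1. A General Upper Bound

For $j\in J$, let $n_j=[G_{J\setminus\{j\}}:G_J]$. This is the factor by which the number of solutions grows when task $j$ is removed. Two lemmas constrain these factors.

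**Lemma 4.1.** *Let $p$ be prime and $a\ge1$. Suppose that $p^a$ divides the size of every orbit of $G_J$. Then the number of $j\in J$ with $n_j\not\equiv1\pmod p$ is*

$$O\!\left(\frac{L\log p}{p\sqrt a}\right).$$

*Proof Sketch.* Each such task yields a permutation that violates only that task and normalizes a fixed Sylow $p$-subgroup of $G_J$. None of these permutations is generated by the others. The normalizer of a $p$-group with large orbits has room for few such elements. Appendix A.2 gives the details.

**Lemma 4.2.** *In a descending chain of transitive groups of degree $L$, only $O(L/\lambda)$ steps have index greater than $2^{\lambda/2}$.*

This is proved in Appendix A.3. The two lemmas give the main upper bound.

**Theorem 4.3.** *There is an absolute constant $C$ such that every pool with $\mathrm{Acc}(I)>1/L$ and $\mathrm{Acc}(I)\ge2^{-\sqrt{\log L}}$ satisfies*

$$\tau\le \frac{CL}{\sqrt{\log L}}.$$

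*If $L$ is a prime power, the condition $\mathrm{Acc}(I)>1/L$ alone suffices.*

The proof is in Appendix A.4. The bound does not depend on the size of the pool, the input lengths, or the label spaces.

### 4.2. A Matching Lower Bound

**Theorem 4.4.** *For $L=2^{r+1}$ with $r\ge4$, there is a pool of $|I|=\Theta(L/\sqrt{\log L})$ tasks with $\mathrm{Acc}(I)=1/2$ and $\tau\ge|I|/4$.*

*For large $r$, if its tasks are added in uniformly random order, then with probability at least $1-2^{-r}$ the ensemble is still at chance when only $5r$ tasks remain.*

In this pool a concept consists of an address and one bit. A solution changes the bits by a polynomial in the address, and shifts the addresses by an amount encoded in the coefficients of that polynomial. Each task fixes one coefficient. No shift is excluded until a quarter of the leading coefficients are fixed.

The final accuracy can approach one if we allow a constant multiple of chance.

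**Corollary 4.5.** *Fix an integer $v\ge0$ and let $L=(v+2)2^r$. There is a pool of $\Theta_v(L/\sqrt{\log L})$ tasks with accuracy $1-1/(v+2)$ in which every ensemble of fewer than $|I|/4$ tasks has accuracy at most $(v+1)/L$.*

Both statements are proved in Appendix A.5.

### 4.3. The Threshold at One Half

The pool of Theorem 4.4 determines each concept up to two possibilities. We now show that determining even one concept completely would destroy the long delay.

**Lemma 4.6.** *Only $2^{o(r)}$ integers occur as orders of minimal normal subgroups of transitive groups of degree $2^r$.*

**Theorem 4.7.** *Let $L=2^r$. Every pool whose full ensemble has disagreement $d<L$ satisfies $\tau\le L^{o(1)}$, uniformly over pools. This includes every pool with $\mathrm{Acc}(I)>1/2$, and hence every learnable pool.*

*Proof Sketch.* A nontrivial normal subgroup of a transitive group moves every concept, so some task cuts it down. By Lemma 4.6, few tasks suffice to remove a minimal normal subgroup entirely. Each removal loses part of the centralizer of a transitive 2-group, which can happen only $r$ times. The proofs are in Appendices A.6 and A.7.

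### 4.4. Examples

Two examples, verified in Appendix A.8, show the role of the hypotheses.

**Example 1.** For $L=3\cdot2^r$, there is a pool with $\mathrm{Acc}(I)=3/L$ and $\tau=L/3$. Thus Theorem 4.3 needs an accuracy assumption for general $L$.

**Example 2.** For $L=6\cdot4^s$ with $s\ge4$, there is a learnable pool of $\sqrt{L/6}+1$ tasks that falls to chance when any two tasks are removed. Thus Theorem 4.7 fails when the number of concepts is three times a power of two.

## 5. Limitation

For learnable pools with arbitrary $L$, we do not determine the worst-case onset. It is $O(L/\sqrt{\log L})$ always, and $\Omega(\sqrt L)$ for infinitely many $L$.

The results are asymptotic, the constants are not optimized, and we report no experiments. The lower bounds use tasks with long input sequences, and pools with bounded input length may behave better. The analysis also relies on the restricted hypothesis space and on full support, since solution spaces need not be groups otherwise.

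## 6. Conclusion

A pool of NeSy tasks can determine every concept up to two possibilities while all its ensembles of up to $\Theta(L/\sqrt{\log L})$ tasks remain exactly at chance. No pool of constant accuracy can delay progress by a larger order. For $L=2^r$, the delay drops to $L^{o(1)}$ as soon as the final accuracy exceeds $1/2$. A scaling law for task ensembles will therefore need further assumptions on the tasks.

# Appendix

## A. Proofs

### A.1. Results Used

Besides textbook group and representation theory, we use the following. Results (T2) and (T5) rely on the classification of finite simple groups.

- **(T1)** A strict chain of subgroups of $S_n$ has at most $2n$ steps (Babai, 1986).
- **(T2)** A primitive group of degree $b$ that does not contain $A_b$ has order at most $50b^{\sqrt b}$ (Maróti, 2002).
- **(T3)** If a $p$-group is transitive on $p^c$ points, $c\ge1$, then every submodule of its permutation module over $\mathbb F_p$ can be generated by at most $p^c/\sqrt c$ elements (Tracey, 2018, Theorem 1.6).
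- **(T4)** For $T$ nonabelian simple, a subgroup of $T^n$ that projects onto every factor is a direct product of full diagonal subgroups, whose supports partition the coordinates (Scott, 1980).
- **(T5)** Suppose a nonabelian simple group $T$ has a subgroup $B$ of index $b=2^c>1$. Then either $(T,B)=(A_b,A_{b-1})$, or $T=\mathrm{PSL}_2(q)$ with $q=b-1$ prime and $B=C_q\rtimes C_{(q-1)/2}$ (Guralnick, 1983). In both cases $B$ is maximal.
- **(T6)** Let $M\trianglelefteq S$ with $S/M$ a 2-group. If $\theta$ is a simple $\overline{\mathbb F}_2M$-module, then $\mathrm{Ind}_M^S\theta$ has simple head, where the *head* is the largest semisimple quotient. This is Green's theorem (Navarro, 1998, Theorem 8.11) combined with Frobenius reciprocity.

For permutation groups $K\le H$ and any point $z$, the orbit–stabilizer theorem gives

$$|Hz|\ \text{ divides }\ [H:K]\cdot|Kz|. \tag{1}$$

In particular, if $p^a$ divides every orbit size of a group, the same holds for its Sylow $p$-subgroups.

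### A.2. Proof of Lemma 4.1

Put $K=G_J$ and $J'=\{j\in J:n_j\not\equiv1\pmod p\}$. Let $P$ be a Sylow $p$-subgroup of $K$. By (1), each $P$-orbit $\Delta$ has size $p^{e_\Delta}$ with $e_\Delta\ge a$.

**Step 1: independent elements normalizing $P$.** Let $j\in J'$. The group $P$ acts on the $n_j$ cosets in $G_{J\setminus\{j\}}/K$ and fixes the coset $K$. The number of fixed cosets is congruent to $n_j$ modulo $p$, so $P$ fixes another coset $hK$. Thus $h^{-1}Ph\le K$. By Sylow's theorem, some $h_j\in hK$ normalizes $P$.

This element lies outside $G_j$, but inside $G_i$ for all other $i\in J$. Hence

$$h_j\notin\langle P,\ h_i:i\in J'\setminus\{j\}\rangle. \tag{2}$$

**Step 2: the normalizer on one orbit.** Let $Q$ be a transitive $p$-group on $p^e$ points, and let $N$ be its normalizer in the symmetric group. We claim that $N$ has a normal $p$-subgroup of index at most $p^{e^2}$.

Fix a point $z$. Put $Q_0=Q$ and $Q_{i+1}=\Phi(Q_i)$, the Frattini subgroup. The elementary abelian group $E_i=Q_i/(Q_i)_zQ_{i+1}$ has order $|Q_iz|/|Q_{i+1}z|$. So the stabilizer $N_z$ acts linearly on the $e$-dimensional space $\bigoplus_iE_i$. Let $A$ be the kernel of this action.

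Suppose $c\in A$ has order prime to $p$. Fixed points of a coprime action lift from quotients, so $C_{Q_i}(c)$ maps onto $E_i$. Therefore $Q_iz=C_{Q_i}(c)Q_{i+1}z$ for every $i$, and $C_Q(c)$ is transitive. Since $c$ fixes $z$ and commutes with a transitive group, $c=1$.

Thus $A$ is a $p$-group. As $N=QN_z$, the $p$-subgroup $QA$ is normal in $N$ and has index at most $|\mathrm{GL}_e(p)|\le p^{e^2}$.

**Step 3: reduction to a $p$-group.** The group $H=\langle P,h_j:j\in J'\rangle$ permutes the $P$-orbits. Let $H_0$ be the kernel of this action and $R$ the largest normal $p$-subgroup of $H_0$. Then $P\le R\trianglelefteq H$, and Step 2 gives $[H_0:R]\le\prod_\Delta p^{e_\Delta^2}$.

By (T1) applied to $H/H_0$, subgroup chains in $H/R$ have length at most

$$\sum_\Delta\left(2+e_\Delta^2\log p\right)=O\!\left(\frac{L\log p}{p\sqrt a}\right). \tag{3}$$

Here we used $e^{5/2}=O(p^{e-1})$ and $\sum_\Delta p^{e_\Delta}=L$.

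Choose a minimal $J_0\subseteq J'$ whose elements $h_j$ generate $H$ modulo $R$. Its size is bounded by (3). For $j\in J'\setminus J_0$, write $h_j=w_ju_j$ with $w_j\in\langle h_i:i\in J_0\rangle$ and $u_j\in R$. Let $R_1$ be the $p$-group generated by $P$ and the $u_j$.

By (2), no $u_j$ is generated by $P$ and the others. By Burnside's basis theorem, the $u_j$ are linearly independent modulo $\Phi(R_1)$. It remains to show that $R_1$ can be generated by $O(L/(p\sqrt a))$ elements.

**Step 4: counting generators.** The orbits of $R_1$ are those of $P$. On an orbit of size $p^e$, choose nested block systems with $1,p,\dots,p^e$ blocks. Go through the orbits one at a time, and through their block systems from coarse to fine. Intersecting the successive kernels gives a normal series of $R_1$.

The factor for the step from $p^c$ to $p^{c+1}$ blocks embeds in the permutation module on $p^c$ blocks. Indeed, each block stabilizer induces a cyclic group of order $p$ on its sub-blocks, and centralizes that cyclic group. By (T3), the factors belonging to this orbit need at most

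$$1+\sum_{c=1}^{e-1}\frac{p^c}{\sqrt c}=O\!\left(\frac{p^{e-1}}{\sqrt e}\right)$$

module generators in total. Lifts of all these generators generate $R_1$ as a normal subgroup. Since $R_1$ is a $p$-group, they generate it. Summing over the orbits gives $O(L/(p\sqrt a))$. ∎

### A.3. Proof of Lemma 4.2

Let $H_0\ge H_1\ge\dots\ge H_k$ be transitive. Choose maximal chains $\mathcal F_i$ of $H_i$-invariant partitions with $\mathcal F_0\subseteq\dots\subseteq\mathcal F_k$. List $\mathcal F_k$ from finest to coarsest as $\mathcal P_0,\dots,\mathcal P_h$. By transitivity, $|\mathcal P_s|\le L2^{-s}$ and $h\le\log L$.

Call $(s,t)$, with $s<t$, a *level at time $i$* if $\mathcal P_s$ and $\mathcal P_t$ are consecutive in $\mathcal F_i$. The times at which a pair is a level form an interval. For such a pair, put $n=|\mathcal P_t|$ and $b=|\mathcal P_s|/n\ge2^{t-s}$.

Let $K_i\le S_b^n$ be the group induced on $\mathcal P_s$ by the elements of $H_i$ that fix every block of $\mathcal P_t$. These groups decrease with $i$. The order $|H_i|$ is the product of the orders $|K_i|$ over the levels at time $i$.

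By maximality of $\mathcal F_i$, the stabilizer of a coarse block acts primitively on its $b$ fine blocks. Call the level *giant* if $b\ge5$ and this primitive group contains $A_b$. The giant times form an initial part of the interval.

- At a non-giant time, (T2) gives $|K_i|\le(50b^{\sqrt b})^n$. This is also true when $b\le4$.
- At a giant time, the projections of $K_i\cap A_b^n$ are normal in $A_b$ and conjugate to one another. So they are all trivial or all equal to $A_b$. By (T4) and transitivity, $K_i\cap A_b^n\cong A_b^u$, where $u=0$ or $u\mid n$. The number $u$ is nonincreasing, so it changes at most $2\sqrt L$ times.

Discard each step at which $\mathcal F_i$ changes, a level ceases to be giant, or some $u$ changes. This discards $O(\sqrt L\log^2L)$ steps. At every remaining step, the index is the product of the indices $[K_i:K_{i+1}]$ over the levels.

Consider the total contribution of one level to the remaining steps. While it is giant, only the image of $K_i$ in $(S_b/A_b)^n$ shrinks, which contributes a factor of at most $2^n$. Afterwards it contributes at most $(50b^{\sqrt b})^n$. The logarithm of its contribution is thus

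$$O(n\sqrt b\log b)=O(nb\cdot b^{-1/3})=O\!\left(L\,2^{-s}\,2^{-(t-s)/3}\right).$$

The sum over all $s<t$ is $O(L)$. Hence $O(L/\lambda)$ of the remaining steps have index above $2^{\lambda/2}$. The number of discarded steps is also $O(L/\lambda)$. ∎

### A.4. Proof of Theorem 4.3

An inclusion-minimal ensemble above chance gives a strict subgroup chain, so $\tau\le2L$ by (T1). We may therefore assume $\lambda\ge1024$. Put $k=\tau-1$.

Let $J$ be any ensemble above chance, so that $|J|>k$. Call $j\in J$ *small* if $n_j\le2^{\lambda/2}$. Add the first $k$ tasks of $J$ one at a time. This gives a chain of transitive groups. The index of the step that adds $j$ is at least $n_j$, because $[H:H\cap G_j]$ can only decrease when $H$ is replaced by a subgroup.

By Lemma 4.2, either $k=O(L/\lambda)$ and we are done, or every ensemble above chance has at least $k/2$ small tasks. Assume the latter, with $k\ge1$. Let $w$ be the number of distinct primes dividing $L$.

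**Case 1: $w<\lambda/2$.** Write $L=\prod p^{a_p}$, and call $p$ *heavy* if $p^{a_p}>2^\lambda$. The other primes contribute at most $\lambda^2/2$ to $\sum a_p\log p=\lambda^2$. Therefore

$$\frac{\lambda^2}{2}\le\sum_{p\text{ heavy}}a_p\log p\le\left(\max_{p\text{ heavy}}\frac{a_pp^2}{\log^2p}\right)\sum_{p}\frac{\log^3p}{p^2}.$$

The last series converges. So some heavy $p$, with $a=a_p$, satisfies

$$\frac{\log p}{p\sqrt a}=O(1/\lambda).$$

The group $G_I$ has an orbit whose size is not divisible by $p^a$. Under the accuracy assumption, this is because it has an orbit of size at most $2^\lambda$. If $L$ is a prime power, it is because $G_I$ is intransitive.

Choose an inclusion-minimal $J$ for which $G_J$ has such an orbit. Then $J$ is above chance. For each $j\in J$, all orbit sizes of $G_{J\setminus\{j\}}$ are divisible by $p^a$, so (1) gives $p\mid n_j$.

A small task has $n_j<p^{a/2}$. Applying (1) to it shows that $p^{\lceil a/2\rceil}$ divides every orbit size of $G_J$. Lemma 4.1 now gives $k<|J|=O(L/\lambda)$.

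**Case 2: $w\ge\lambda/2$.** Choose an inclusion-minimal $J$ above chance. Every $G_{J\setminus\{j\}}$ is transitive, so every $n_j\ge2$.

Let $\Pi$ consist of the $\lceil w/2\rceil$ largest prime divisors of $L$. Then $|\Pi|\ge\lambda/4$. For each $p\in\Pi$ there are at least $\lambda/4$ primes up to $p$. Hence $p\ge256$, and Chebyshev's estimate gives $(\log p)/p=O(1/\lambda)$. Also, a positive integer at most $2^{\lambda/2}$ has at most $\lambda/16\le|\Pi|/4$ divisors in $\Pi$.

Fix a small task $j_0$, and let $\Pi'$ be the set of primes in $\Pi$ that do not divide $n_{j_0}$. Then $|\Pi'|\ge3|\Pi|/4$. By (1), each prime in $\Pi'$ divides every orbit size of $G_J$.

For each small $j$, at most a third of the primes in $\Pi'$ divide the positive integer $n_j-1$. By averaging, some $p\in\Pi'$ satisfies $n_j\not\equiv1\pmod p$ for at least $k/3$ tasks. Lemma 4.1 with $a=1$ gives $k=O(L/\lambda)$. ∎

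### A.5. Proofs of Theorem 4.4 and Corollary 4.5

Let $\mathcal Z=\mathbb F_2^r\times\mathbb F_2$. Choose an odd $s$ with $|s-r/2|\le1$, and let $I$ be the family of $s$-element subsets of $\{1,\dots,r\}$. Then $|I|=\binom rs=\Theta(L/\sqrt{\log L})$.

For $q\in\mathbb F_2^r$ and a multilinear polynomial $f$ over $\mathbb F_2$ of degree at most $s$, define

$$\pi_{q,f}(x,t)=(x+q,\ t+f(x)).$$

These permutations form a group. For $S\in I$, let $f_S$ be the coefficient of $\prod_{i\in S}x_i$ in $f$. Translating the argument of $f$ preserves these coefficients. Hence $q$ and all the $f_S$ add under composition.

Write $\mathbf 1_S\in\mathbb F_2^r$ for the indicator vector of $S$. The tasks are the subgroups

$$G_S=\Big\{\pi_{q,f}:\ q=\sum_{S'\in I}f_{S'}\mathbf 1_{S'},\ \ f_S=0\Big\},\qquad S\in I.$$

For nonempty $J$, the shifts $q$ that occur in $G_J$ form the space $U_J=\mathrm{span}\{\mathbf 1_S:S\notin J\}$. The group $G_J$ also contains the bit flip $\pi_{0,1}$. So its orbits are the sets $(x+U_J)\times\mathbb F_2$, and

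$$\mathrm{Acc}(J)=2^{-1-\dim U_J}.$$

In particular, $\mathrm{Acc}(I)=1/2$.

We claim that each nonzero $\chi\in\mathbb F_2^r$ has $\chi\cdot\mathbf 1_S=1$ for at least a quarter of the sets $S\in I$. For the all-ones vector this holds for every $S$, since $s$ is odd. Otherwise, choose $i,j$ with $\chi_i\ne\chi_j$. On the sets containing exactly one of $i,j$, exchanging the two changes $\chi\cdot\mathbf 1_S$. The required fraction is therefore at least

$$\frac{s(r-s)}{r(r-1)}\ge\frac{r^2/4-1}{r(r-1)}\ge\frac14.$$

If $J$ is above chance, some nonzero $\chi$ annihilates $U_J$. Then $J$ contains every $S$ with $\chi\cdot\mathbf 1_S=1$, so $|J|\ge|I|/4$.

In a random order, the last $5r$ vectors fail to span with probability at most $2^r(3/4)^{5r}\le2^{-r}$. This proves the theorem.

For the corollary, adjoin $v$ copies of $\mathbb F_2^r$ on which $\pi_{q,f}$ acts by $x\mapsto x+q$. A nonempty ensemble of fewer than $|I|/4$ tasks has $v+1$ orbits. The full pool has $(v+1)2^r$ orbits. ∎

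### A.6. Proof of Lemma 4.6

Let $X$ be a minimal normal subgroup of a transitive group $G$ of degree $L=2^r$, with $r\ge2$. Fix a point $z$ and put $Y=G_z$. The orbit sizes of a subnormal subgroup $N$ of $G$ divide $L$, so $[N:N\cap Y]$ is a power of two.

**The nonabelian case.** Write $X=T_1\times\dots\times T_u$, with all factors isomorphic to a simple group $T$. By (T5), there are at most $2r$ choices for $T$, and each $T_i\cap Y$ is either $T_i$ or a maximal, self-normalizing subgroup.

The projection of $X\cap Y$ to $T_i$ normalizes $T_i\cap Y$. Hence $X\cap Y=\prod_i(T_i\cap Y)$. If $v$ factors move $z$, it follows that $2^v\le|Xz|\le L$, so $1\le v\le r$.

The group $G$ is transitive on both points and factors. Counting pairs consisting of a factor and a point that it moves gives $u\mid Lv$. So there are only $r^{O(1)}$ possibilities for $|X|=|T|^u$.

**The abelian case: setup.** Now $X$ is an elementary abelian 2-group of dimension at most $L$. Let $F=\overline{\mathbb F}_2$ and $V=\mathrm{Hom}(X,F)$. Since $X$ is irreducible over $\mathbb F_2$, the module $V$ is a direct sum of Galois conjugate simple $FG$-modules.

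The subspace $U=\mathrm{Hom}(X/X_z,F)$ is $Y$-invariant and has dimension at most $r$. It generates $V$, because the conjugates of $X_z$ intersect trivially.

Take a composition series $1=N_0\lhd\dots\lhd N_h=G$. Let $V_i$ be the $N_i$-submodule generated by $U$. It is semisimple by Clifford's theorem. Let $m_i$ be its length, so that $m_0\le r$.

Since $V_i$ generates $V_{i+1}$, it projects nontrivially to each simple summand of $V_{i+1}$. Working downwards, we can choose simple summands $\Theta_i$ of $V_i$ such that $\Theta_i$ occurs in the restriction of $\Theta_{i+1}$. Let $\rho_i$ be the length of $\Theta_{i+1}$ as an $N_i$-module. Clifford's theorem gives $\dim\Theta_{i+1}=\rho_i\dim\Theta_i$, and hence

$$\dim X=m_h\prod_i\rho_i. \tag{4}$$

For a fixed $i$, write

$$M=N_i,\qquad N=N_{i+1},\qquad D=M(Y\cap N),\qquad T=N/M,\qquad B=D/M.$$

The index $b_i=[N:D]$ is a power of two, and $V_i$ is $D$-invariant.

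**Claim 1.** $\ m_{i+1}+\max(0,\ \rho_i/b_i-1)\le m_i$.

There is a subgroup $S$ with $M\le S\le N$, $|S/M|=b_i$ and $N=SD$. This is clear if $b_i=1$ or $T$ is cyclic. Otherwise use (T5), and take for $S/M$ a regular elementary abelian subgroup of $A_{b_i}$ or a Sylow 2-subgroup of $\mathrm{PSL}_2(q)$.

It follows that $V_{i+1}$, as an $S$-module, is a quotient of $\mathrm{Ind}_M^SV_i$. By (T6), its head has length at most $m_i$.

Suppose the head of $\Theta_{i+1}$ over $S$ has length $t\ge1$. Choose a simple $M$-submodule in each of its $t$ summands. These lift to $\Theta_{i+1}$, which is semisimple over $M$, and the lifts generate it over $S$. Hence $\rho_i\le tb_i$. Every other summand of $V_{i+1}$ contributes at least one to the length of the head. Thus $t+m_{i+1}-1\le m_i$, which proves the claim.

In particular, $m_i\le r$ and $\rho_i\le rb_i$ for all $i$.

**Claim 2.** If $b=b_i>2r+8$, then $\rho_i$ is a power of two times an integer at most $r$.

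Here (T5) applies and $b\ge16$. The derived subgroup $B'$ is $A_{b-1}$ or $C_q$. These groups have the following standard properties.

1. Every subgroup of index at most $r$ in $B$ contains $B'$.
2. Every proper subgroup of $T$ containing $B'$ lies in $B$.
3. A simple $FB$-module of dimension at most $r$ has dimension one. Indeed, the other simple modules have dimension at least $b-3$ for $A_{b-1}$ (Kleidman and Liebeck, 1990, Proposition 5.3.7), and dimension $(q-1)/2$ for $C_q\rtimes C_{(q-1)/2}$.
4. The Schur multiplier of $T$ has order two, so $H^2(T,F^\times)=1$.

Let $W$ be a simple $D$-submodule of the projection of $V_i$ to $\Theta_{i+1}$. Its length $m$ over $M$ is at most $r$. Let $\theta$ be a simple $M$-submodule of $W$, and let $E$ be the inertia group of $\theta$ in $N$. Then $[D:D\cap E]\le r$. By properties 1 and 2, either $E\le D$ or $E=N$.

If $E\le D$, the Clifford correspondence shows that $\mathrm{Ind}_D^NW$ is simple. It is therefore $\Theta_{i+1}$, and $\rho_i=bm$.

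If $E=N$, property 4 shows that $\theta$ extends to an $N$-module $\hat\theta$. Then $\Theta_{i+1}=\hat\theta\otimes\Psi$ and $W=\hat\theta\otimes\psi$, where $\Psi$ is a simple $T$-module and $\psi$ is a simple $B$-submodule of $\Psi$. We have $\rho_i=\dim\Psi$, and $\dim\psi=1$ by property 3. Moreover, $\Psi$ is a quotient of $\mathrm{Ind}_B^T\psi$. There are two possibilities.

- If $\psi$ is trivial, the induced module is regular over the 2-group $S/M$. All its nonzero quotients are then indecomposable, so its head over $T$ is simple. That head is the trivial module, and $\rho_i=1$.
- If $\psi$ is nontrivial, then $T=\mathrm{PSL}_2(q)$ and $\psi$ lifts to a complex character of odd order greater than one. The corresponding principal series character is irreducible of degree $q+1$. This is the 2-part of $|T|$, so the character has defect zero and stays irreducible modulo 2. Hence $\rho_i=b$.

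This proves Claim 2.

**Counting.** Put $y=(2r+8)(1+\log^2r)$. Call $i$ *exceptional* if $b_i\le2r+8$ and $\rho_i>y$. By Claim 1, there are at most $r/\log^2r$ exceptional indices. Each has $\rho_i\le r(2r+8)$, so the product of the exceptional $\rho_i$ is $2^{O(r/\log r)}$.

By Claim 2, all other factors in (4) have only prime divisors at most $y$. For fixed $0<\varepsilon<1$, the number of integers up to $L$ with this property is at most

$$L^\varepsilon\prod_{p\le y}(1-p^{-\varepsilon})^{-1}=L^\varepsilon\exp\!\big(O_\varepsilon(y^{1-\varepsilon})\big)=L^{\varepsilon+o(1)}.$$

Since $\varepsilon$ is arbitrary, $\dim X$ takes only $2^{o(r)}$ values. ∎

### A.7. Proof of Theorem 4.7

The condition $d<L$ says that $G_I$ fixes a concept. It holds when $\mathrm{Acc}(I)>1/2$, since one of more than $L/2$ orbits must be a singleton.

Let $\nu=2^{o(r)}$ be the number of orders in Lemma 4.6. We prove that $\tau\le(r+1)\nu$. Suppose instead that all ensembles of at most this size are at chance.

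Start with $G=\mathrm{Sym}(\mathcal Z)$ and add tasks in rounds. At the start of a round, choose a minimal normal subgroup $X$ of the current group $G$. Since $G$ is transitive, $X$ fixes no point. Hence some task $j$ has $X\not\le G_j$. Add that task, replacing $G$ by $G\cap G_j$.

- If $X\cap G_j=1$, end the round.
- Otherwise, replace $X$ by a minimal normal subgroup of the new $G$ contained in $X\cap G_j$, and repeat.

Within a round, $|X|$ strictly decreases. So a round uses at most $\nu$ tasks, and we can complete $r+1$ rounds while staying at chance.

Let $G^{(t)}$ be the group after round $t$, with $G^{(0)}=\mathrm{Sym}(\mathcal Z)$, and let $X_t$ be the last subgroup chosen in that round. Then $X_t\le G^{(t-1)}$ and $X_t\cap G^{(t)}=1$. Also, $G^{(t)}$ normalizes $X_t$. The order of $X_t$ is even, because its orbit sizes are powers of two greater than one.

Let $P$ be a Sylow 2-subgroup of $G^{(r+1)}$. It is transitive by (1), so its centralizer $A$ in $\mathrm{Sym}(\mathcal Z)$ has order at most $2^r$. The group $P$ acts by conjugation on each $X_t$. Counting modulo 2 shows that it fixes a nonidentity element of $X_t$. Therefore

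$$A\cap G^{(0)}>A\cap G^{(1)}>\dots>A\cap G^{(r+1)}.$$

This gives $|A|\ge2^{r+1}$, a contradiction. ∎

### A.8. Verification of the Examples

**Example 1.** Let $\mathcal Z=\mathbb F_2^r\times\mathbb F_3$. Consider all permutations $(x,t)\mapsto(x+q,\ t+f(x))$ with $f:\mathbb F_2^r\to\mathbb F_3$. Expand $f$ uniquely as

$$f(x)=\sum_{\chi\in\mathbb F_2^r}f_\chi(-1)^{\chi\cdot x}.$$

Translations change only the signs of the coefficients. So the condition $f_\chi=0$ defines a subgroup $G_\chi$.

An ensemble that omits $\chi$ contains all translations and the permutation given by the nowhere-zero function $(-1)^{\chi\cdot x}$. It is therefore at chance. The full pool leaves only the translations, which have three orbits. Hence $\tau=2^r=L/3$. ∎

**Example 2.** Let $n=2^s\ge16$, and index the standard basis of $\mathbb F_3^n$ by $\mathbb F_2^s$. Let $Q$ be the group of the $2n^2$ matrices

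$$e_x\mapsto\pm(-1)^{b\cdot x}e_{x+a},\qquad a,b\in\mathbb F_2^s.$$

Its diagonal members span all diagonal matrices, so $Q$ spans all $n\times n$ matrices.

Each nonscalar element of $Q$ anticommutes with another element. It therefore fixes a subspace of dimension at most $n/2$, as does $-1$. Since $2n^23^{n/2}<3^n$, some vector $w$ has trivial stabilizer in $Q$.

Consider the pairs $(A,M)$ with $A\in Q$ and $M\in\mathbb F_3^{n\times n}$, multiplied by $(A',M')(A,M)=(A'A,\ A'M+M')$. This group acts on $\mathcal Z=Q\times\mathbb F_3$ by

$$(A,M):\ (B,t)\mapsto\big(AB,\ t+\mathrm{tr}((AB)^{-1}M)\big).$$

The action is faithful because $Q$ spans all matrices. Here $L=6n^2$.

Number the coordinates $1,\dots,n$, and let $\mathbf 1$ be the all-ones vector. Take the $n+1$ tasks

$$G_0=\{(A,M):M\mathbf 1=w-Aw\},\qquad G_i=\{(A,M):Me_i=0\}\quad(1\le i\le n).$$

Each is a subgroup. Together they force $M=0$ and $Aw=w$, so the pool is learnable.

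Now omit two tasks. At least one has index $i\ge1$. For every $A\in Q$, the pair $(A,(w-Aw)e_i^\top)$ satisfies all remaining tasks. So the solutions are transitive on the first coordinate.

Put $v=e_i$ if the other omitted task is $0$, and $v=e_i-e_j$ if it is $j\ge1$. For every $y\in\mathbb F_3^n$, the pair $(1,yv^\top)$ is a solution. It shifts the second coordinate of $(B,t)$ by $v^\top B^{-1}y$, which takes all three values as $y$ varies. The remaining ensemble is therefore at chance. ∎
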